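\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\numberwithin{equation}{section}

\newcommand{\de}{\delta}
\newcommand{\sd}{\sqrt{\delta}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ut}{\underline{t}}
\newcommand{\us}{\underline{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eop}{\hfill$\Box$\vspace{0.3cm}}

\begin{document}
\title{A square-root law for partially observed stochastic systems with controlled drift and small state delay}
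\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the optimal value $V(\de)$ of a partially observed stochastic control problem depends on a small delay $\de$ in the state. The control takes values in a compact set and acts, without delay, on the drift and the running reward only. The coefficients have three bounded derivatives, the observation function is bounded, and there are no jumps. No concavity, nondegeneracy or uniqueness is assumed. We prove that
\[
V(\de)=V(0)+\kappa\sd+o(\sd),\qquad \kappa\ge 0,
\]
so that at this order a delay can only help. The constant $\kappa$ is a maximum, over the optimal relaxed controls of the undelayed problem, of the sum of two terms. One is a Gaussian optimal transport value. The other is a correlation with an additional Brownian motion which the delay creates. If the observation noise does not enter the state, then $V(\de)=V(0)+O(\de)$. If it enters with an undelayed coefficient, the loss caused by the delay is at most $O(\de)$. Two examples show that either term can make $\kappa$ positive.

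{\bf AMS Subject Classification:} 93E20, 34K50, 49K40, 60F17.
\end{abstract}

\section{Introduction}

The subject of this paper is the effect of a short delay on the optimal value of a partially observed stochastic system. Control under partial observation and control with a fixed delay both have a large literature. Fleming and Pardoux \cite{FP} and El Karoui {\it et al} \cite{ENJ} proved the existence of optimal controls in a wide sense, and Tang \cite{Tang} derived the maximum principle when the state and observation noises are correlated. For fully observed systems with delay, Chen and Wu \cite{CW} and {\O}ksendal {\it et al} \cite{OSZ} obtained maximum principles, and de Feo {\it et al} \cite{FFS} developed dynamic programming. Zhang {\it et al} \cite{ZLX} brought delay, partial observation and correlated noise into one model. They ended with a simulation of an investment problem, from which they concluded that the delay lowers the value. This raises the question of the size and the sign of $V(\de)-V(0)$, and of the part played by the correlation between the noises.

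For deterministic systems, dependence on the delay has been studied for a long time. Clarke and Wolenski \cite{CWo} investigated the differential properties of the value as a function of the delay. In \cite{LQ} the linear-quadratic value was shown to be differentiable at zero delay, with an explicit derivative. Bonalli {\it et al} \cite{BHT} proved the continuity of Pontryagin extremals with respect to delays. With noise, the state moves by $\sd$ during one delay interval, and Gronwall's inequality gives only $|V(\de)-V(0)|\le K\sd$. Sharp asymptotics are known for some neighbouring problems. Dolinsky \cite{Dol} studied stochastic integrals with delayed information, and Zhong and Ouyang \cite{ZO} found the leading cost of holding actions fixed in finite-state jump control, by an auxiliary optimization over the optimal actions. In those problems the small parameter restricts the controller. A state delay changes the dynamics, so its effect has no a priori sign. We know of no earlier result that identifies the term of order $\sd$ for a nonlinear stochastic system, even under full observation.

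In this paper we determine that term for the model of \cite{ZLX} without jumps, with smooth coefficients and a compact control set, when the control is undelayed and acts only on the drift and the running reward. The delayed state may appear in the drift, in both diffusion coefficients and in the running reward. We show that $(V(\de)-V(0))/\sd$ converges to a constant $\kappa\ge0$, which we express through the undelayed problem. Two mechanisms contribute. First, the controller sees the normalized increment $\zeta(t)=(Y(t-\de)-Y(t))/\sd$ of the observation, and can correlate a rapidly switching control with it. Second, the integral $\int\zeta\,dY$ converges to a Brownian motion independent of $Y$. This new noise perturbs the state, but the controller sees it and can use it to choose between strategies that are equally good without delay. The unobserved noise produces no term of either kind.

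Several of our tools are classical. Relaxed controls are used as in \cite{FP,ENJ}. The appearance of an independent Brownian motion is familiar from discretization errors; see Rootz\'en \cite{Roo} and Jacod and Protter \cite{JP}. Estimating a weak error by linearization and integration by parts is the method of Cl\'ement {\it et al} \cite{CKL}, and differentiating in the unobserved noise alone goes back to Bismut and Michel \cite{BM}. The main new difficulty is the lower bound. An optimal control, about whose regularity nothing is known, has to be correlated with $\zeta$ and with $\int\zeta\,dY$ at a cost smaller than $\sd$. Lemmas \ref{switch} and \ref{tilt} achieve this.

Section 2 describes the model and states the expansion, which is proved in Section 3. Section 4 gives sufficient conditions for estimates of order $\de$, and shows that $V$ is locally Lipschitz away from zero. Section 5 contains two examples. The letter $K$ stands for constants that depend only on the data and need not be the same at each occurrence.

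\section{The model}

Let $Y$ and $B$ be independent standard Brownian motions, of dimensions $d$ and $d'$, under a probability measure $\PP$. Let $U$ be a compact metric space. The set $\cU_{ad}$ of admissible controls consists of the $U$-valued processes that are progressively measurable for the filtration of $Y$. For $\de\in[0,1]$, the state $x(t)\in\RR^n$ and the observation $Y$ are related by
\begin{equation}\label{state}
\left\{\begin{array}{rcl}
dx(t)&=&b(x(t),x(t-\de),v(t))dt+\sigma(x(t),x(t-\de))dB(t)\\
&&+\,\theta(x(t),x(t-\de))dW^v(t),\\
dY(t)&=&h(x(t))dt+dW^v(t),\qquad t\in[0,T],\\
x(t)&=&\xi(t),\qquad t\in[-1,0].
\end{array}\right.
\end{equation}
Eliminating $W^v$ gives an equation driven by $(Y,B)$, with drift $\tilde b=b-\theta h$. Let $dZ=Z\,h(x)^\top dY$ with $Z(0)=1$. Under $d\bar\PP=Z(T)d\PP$ the pair $(W^v,B)$ is a Brownian motion. The performance functional and the value are
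\begin{align*}
J(\de,v)&=\bar\EE\Big[\int_0^T\ell(x(t),x(t-\de),v(t))dt+\varphi(x(T))\Big],\\
V(\de)&=\sup_{v\in\cU_{ad}}J(\de,v).
\end{align*}
The delayed argument of a coefficient is denoted by $x'$.

\begin{hypothesis}\label{HP}
The path $\xi$ is deterministic and Lipschitz, and $h$ is bounded. The functions $\tilde b,\sigma,\theta,h,\ell,\varphi$ have bounded derivatives of orders one, two and three in $(x,x')$. The functions and these derivatives are jointly continuous in all variables.
\end{hypothesis}

\begin{remark}\rm
Smooth dependence on time is covered by making time a coordinate of $x$. Full information is the case $\sigma=0$, $h=0$. A delay in the control has to be excluded, because it can make $V$ discontinuous. For instance, with $U=[-1,1]$, $v=0$ before time zero, $\varphi=0$ and running reward $-v(t)v(t-\de)$, one has $V(0)=0$ and $V(\de)=T-\de$ for $0<\de<T$.
\end{remark}

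It is convenient to enlarge the state. Put $M=(Y,B)$ and $X^\de=(x,z,w)$, where $z=\log Z$ and $w=\int_0^\cdot\ell\,dt$ are extended by zero to negative times. Then
\begin{equation}\label{aug}
dX^\de(t)=F(X^\de(t),X^\de(t-\de),v(t))dt+\sum_{j=1}^{d+d'}G_j(X^\de(t),X^\de(t-\de))dM^j(t)
\end{equation}
and $J(\de,v)=\EE\,\Psi(X^\de(T))$. Here, with $\theta_j$ and $\sigma_j$ denoting columns,
\begin{gather*}
F=(\tilde b,-\tfrac12|h|^2,\ell),\qquad \Psi(x,z,w)=e^z(w+\varphi(x)),\\
G_j=(\theta_j,h_j,0)\quad(j\le d),\qquad G_{d+j}=(\sigma_j,0,0)\quad (j\le d').
\end{gather*}
We write $X=X^0$ for the undelayed state. Its coefficients are $f(X,u)=F(X,X,u)$ and $g_j(X)=G_j(X,X)$. The delay will act through
\[
\alpha_i(X,u)=F_{X'}(X,X,u)g_i(X),\qquad \beta_{ij}(X)=(G_j)_{X'}(X,X)g_i(X).
\]
For the observed indices $i,j\le d$ these are
\begin{equation}\label{ab}
\alpha_i=(\tilde b_{x'}\theta_i,\,0,\,\ell_{x'}\theta_i),\qquad\beta_{ij}=((\theta_j)_{x'}\theta_i,\,0,\,0),\qquad\mbox{at }x'=x.
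\end{equation}

A {\it relaxed control} consists of a probability space with a filtration $(\cG_t)$, a $d$-dimensional $\cG_t$-Brownian motion $Y$, and a progressively measurable process $\mu_t$ of probability measures on $U$. The Brownian motion $B$ is added on an independent factor, and we set
\[
\cF_t=\cG_t\vee\sigma(B(s):s\le t),\qquad \cH_t=\cG_T\vee\sigma(B(s):s\le t).
\]
All filtrations are completed. A measure in place of the argument $u$ means integration against that measure. In this way (\ref{aug}) defines $X^\de$ and $J(\de,\mu)$, and admissible controls are relaxed controls with Dirac values. We call $\mu$ {\it optimal} if $J(0,\mu)=V(0)$. Thus the word always refers to the undelayed problem.

Given a relaxed control, let $\Phi$ be the invertible matrix solution of
\[
d\Phi=Df(X,\mu_t)\Phi\,dt+\sum_jDg_j(X)\Phi\,dM^j,\qquad\Phi(0)=I,
\]
and put
\[
\Lambda=\Phi(T)^\top\nabla\Psi(X(T)),\qquad q(t)=(\Phi(t)^{-1})^\top\EE[\Lambda|\cF_t].
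\]
The process $q$ is the first-order adjoint of the enlarged undelayed system. Define $a(t,u)\in\RR^d$ by
\[
a_i(t,u)=\EE\big[\la q(t),\alpha_i(X(t),u)\ra\,\big|\,\cG_t\big],\qquad i\le d,
\]
taking a progressively measurable version with values in $C(U;\RR^d)$.

Let $\gamma$ be the standard Gaussian measure on $\RR^d$. For $a\in C(U;\RR^d)$ and a probability measure $\nu$ on $U$, set
\[
\cC(a,\nu)=\max\Big\{\int_{U\times\RR^d}\la a(u),y\ra\,m(du,dy):\ m\mbox{ has marginals }\nu\mbox{ and }\gamma\Big\}.
\]
This is the maximal correlation functional of optimal transport; see, e.g., \cite{EGH}.

Finally, an {\it extended control} is a relaxed control together with a $d\times d$ matrix process $R$ such that $(Y,R)$ is a standard $\cG_t$-Brownian motion of dimension $d+d^2$. For an extended control put
\begin{align*}
I_1&=\EE\int_0^T\cC(a(t,\cdot),\mu_t)\,dt,\\
I_2&=\sum_{i,j\le d}\EE\Big\la\Lambda,\int_0^T\Phi(t)^{-1}\beta_{ij}(X(t))\,dR^{ij}(t)\Big\ra .
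\end{align*}
Although $R$ does not drive $X$, the control may depend on $R$, so $I_2$ need not vanish.

We can now state the main result.

\begin{theorem}\label{main}
Under Hypothesis \ref{HP}, as $\de\downarrow0$,
\begin{equation}\label{law}
V(\de)=V(0)+\kappa\sd+o(\sd),
\end{equation}
where $\kappa$ is the supremum of $I_1+I_2$ over all optimal extended controls. The supremum is attained, and $0\le\kappa<\infty$.
\end{theorem}

\begin{remark}\label{zero}\rm
The product coupling shows that $\cC(a,\nu)\ge0$. Equality holds exactly when $a$ is $\nu$-a.s.\ constant. Indeed, if $a_i$ is not constant, couple $y_i$ monotonically with $a_i(u)$ and take the other coordinates of $y$ independent of both.

If $\theta$ does not depend on $x'$, then $I_2=0$. In that case $\kappa>0$ if and only if, for some optimal relaxed control, $a(t,\cdot)$ fails to be $\mu_t$-a.s.\ constant on a set of positive $dt\times d\PP$ measure.

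If the optimal relaxed control is unique in law and belongs to $\cU_{ad}$, then $\kappa=0$ for any $\theta$. In that case $\mu_t$ is a Dirac mass and $(X,\Phi)$ is independent of $R$. A gain of order $\sd$ therefore comes from ties or from relaxation in the undelayed problem.
\end{remark}

\section{The square-root expansion}

This section is devoted to the proof of Theorem \ref{main}, and Hypothesis \ref{HP} is in force throughout.

For a process or a random variable $A$, we write $A=O(\de^r)$ if $\sup_t\|A(t)\|_p\le K_p\de^r$ for every $p\in[2,\infty)$. The constants may not depend on the relaxed control or on its probability space. A continuous $\cF_t$-adapted process $c$ is called {\it regular} if $c=O(1)$ and $\|c(t)-c(s)\|_p\le K_p|t-s|^{1/2}$ for all such $p$. By the Burkholder--Davis--Gundy and Gronwall inequalities, $X^\de$, $Z$, $\Phi$ and $\Phi^{-1}$ are regular. So are products of regular processes, functions of $X$ with polynomially growing derivative, and integrals of adapted $O(1)$ processes against $dt$ or $dM$. Since $Z=O(1)$, the first two derivatives of $\Psi$ are $O(1)$ on the segment between any two solutions. This justifies the Taylor expansions of $\Psi$ below.

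For a continuous adapted process $A$, let $\cL A$ be the solution $\Theta$ of
\[
\Theta(t)=A(t)+\int_0^tDf(X,\mu_s)\Theta\,ds+\sum_j\int_0^tDg_j(X)\Theta\,dM^j .
\]
The operator $\cL$ is linear, and $A=O(\de^r)$ implies $\cL A=O(\de^r)$. If $A$ is a semimartingale with $A(0)=0$, variation of constants gives
\begin{equation}\label{voc}
\cL A(t)=\Phi(t)\int_0^t\Phi^{-1}\Big(dA-\sum_jDg_j(X)\,d[A,M^j]\Big).
\end{equation}
For $\de>0$ put $\ut=(t-\de)^+$ and
\[
\zeta^i(t)=\frac{M^i(\ut)-M^i(t)}{\sd}\quad(i\le d+d'),\qquad
R^{\de,ij}(t)=\int_0^t\zeta^i\,dY^j\quad(i,j\le d).
\]
The symbol $\zeta$ without an index denotes the observed part $(\zeta^1,\dots,\zeta^d)$.

\begin{lemma}\label{avg}
Let $e$ be progressively measurable for a filtration $(\cK_t)$, with $\EE[e(t)|\cK_{t-\de}]=0$ for $t\ge\de$. If $e=O(\de^r)$, then $\int_0^\cdot e\,ds=O(\de^{r+1/2})$. In particular, for regular $c$,
\begin{equation}\label{avg2}
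\int_0^\cdot c\,\zeta^i\,ds=O(\sd),\qquad\int_0^\cdot(\zeta^i\zeta^j-\one_{i=j})\,ds=O(\sd).
\end{equation}
\end{lemma}

Proof: Fix $t$ and let $e_k$ be the integral of $e$ over $[k\de,(k+1)\de]\cap[0,t]$. Then $e_k=O(\de^{r+1})$, $e_k$ is $\cK_{(k+1)\de\wedge T}$-measurable, and $\EE[e_k|\cK_{(k-1)\de}]=0$ for $k\ge1$. Hence $(e_{2k})_{k\ge1}$ and $(e_{2k-1})_{k\ge1}$ are martingale difference sequences, with at most $T/\de$ nonzero terms. Burkholder's inequality gives the claim. For (\ref{avg2}), replace $c(s)$ by $c(\us)$, with an error $O(\sd)$, and take $\cK_t=\cF_t$.
\eop

We next introduce a class of objects that contains both the delayed systems and their limits. An {\it input} $(Y,R,m)$ is a relaxed control together with two further objects. The first is a continuous $d\times d$ matrix $\cG_t$-martingale $R$, with $R(0)=0$ and absolutely continuous brackets. The second is a $\cG_t$-progressive process $m_t$ of probability measures on $U\times\RR^d$ with first marginal $\mu_t$. We require, for all $p\ge2$ and almost all $t$,
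\[
\EE\Big(\frac{d[R^{ij}]}{dt}\Big)^{p/2}\le\int|y|^p\gamma(dy),\qquad \EE\int|y|^pm_t(du,dy)\le\int|y|^p\gamma(dy).
\]
For an input define
\[
\cD(Y,R,m)=\EE\la\nabla\Psi(X(T)),\cL A(T)\ra,
\]
where
\[
A(t)=\sum_{i\le d}\int_0^t\!\!\int\alpha_i(X(s),u)\,y_i\,m_s(du,dy)\,ds+\sum_{i,j\le d}\int_0^t\beta_{ij}(X)\,dR^{ij}.
\]
Clearly $|\cD|\le K$.

Two kinds of input will occur. For any relaxed control, $(Y,R^\de,\mu\otimes\zeta)$ is an input, where $(\mu\otimes\zeta)_t$ is the image of $\mu_t$ under $u\mapsto(u,\zeta(t))$. An input is called {\it Gaussian} if $(Y,R)$ is a standard $\cG_t$-Brownian motion and the second marginal of every $m_t$ is $\gamma$.

We identify $m$ with the probability measure $T^{-1}dt\,m_t(du,dy)$. An input is then a random element of the Polish space
\[
\cX=C([0,T];\RR^{d+d^2})\times\mathcal P_1([0,T]\times U\times\RR^d),
\]
whose second factor carries the Wasserstein distance of order one.

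\begin{lemma}\label{cont}
(a) The functionals $\cD$ and, for fixed $\de\ge0$, $J(\de,\mu)$ depend only on the law of the input. They are weakly continuous on the set of laws of inputs.

(b) Every relaxed control satisfies $J(\de,\mu)\le V(\de)$.
\end{lemma}

Proof: (a) Apply the Euler scheme to $X^\de$, or to the pair $(X,\cL A)$, with a mesh $\eta$ that divides $\de$ if $\de>0$. Only the state arguments are frozen; the integrals against $\mu$ and $m$ are kept. By the moment bounds on inputs and Gronwall's inequality, the $L^2$ error is at most $K\sqrt\eta$, uniformly over all inputs. The terminal value of the scheme is a continuous function of the input and of $B$, because the integrands are continuous and grow linearly in $y$, and grid times carry no mass. So the laws of $X^\de(T)$ and $(X(T),\cL A(T))$ depend continuously on the law of the input. The moment bounds give uniform integrability, and (a) follows.

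(b) Every $\mu$ is an almost sure limit of adapted Dirac-valued controls that are constant on the intervals of a deterministic grid. To construct them, average $\mu$ over each interval of a fine grid, move this average to a finite net of $U$, round its weights to multiples of $1/N$, and realize these weights on $N$ equal parts of the next interval. By (a), with $R=0$ and $y=0$, we may therefore assume that the control equals a $\cG_{t_k}$-measurable point $v_k$ on $[t_k,t_{k+1})$.

The increments of $Y$ after $t_k$ are independent of $\cG_{t_k}$. So the conditional law of $v_k$ given $(Y,v_0,\dots,v_{k-1})$ involves $Y$ only through $Y(\cdot\wedge t_k)$. Without changing the law of $(Y,v)$, we can thus take $v_k$ to be a function of $Y(\cdot\wedge t_k)$ and of uniform random variables independent of $(Y,B)$. For each value of these variables the control is admissible, and Fubini's theorem gives (b).
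\eop

A control may depend on $Y$ in a very irregular way, but it does not depend on $B$. This permits the following integration by parts.

\begin{lemma}\label{ibp}
Let $j>d$. There are random vectors $\Lambda_r=O(1)$ and regular scalar processes $c_r$, whose number depends only on $n$, such that
\[
\EE\Big\la\Lambda,\int_0^T\eta\,dM^j\Big\ra=\sum_r\EE\Big\la\Lambda_r,\int_0^Tc_r\,\eta\,dt\Big\ra
\]
for every square integrable $\cH_t$-progressive vector process $\eta$.
\end{lemma}

Proof: Replace $M^j$ by $M^j+\varepsilon\int_0^\cdot\psi\,dt$, with $\psi$ bounded and deterministic. This leaves $\mu$ unchanged, and adds the drifts $\varepsilon\psi g_j(X)$ and $\varepsilon\psi Dg_j(X)\Phi$ to the equations of $X$ and $\Phi$. Their solutions are differentiable at $\varepsilon=0$ in every $L^p$. By (\ref{voc}), the derivatives are
\begin{align*}
\dot X(t)&=\Phi(t)H(t),\qquad H(t)=\int_0^t\Phi^{-1}g_j(X)\psi\,ds,\\
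\dot\Phi(T)&=\Phi(T)\Big(\int_0^T\Phi^{-1}Dg_j(X)\Phi\,\psi\,dt+\int_0^TdS(t)[H(t)]\Big).
\end{align*}
Here $S(t)$ is the linear map from vectors to matrices given by
\[
S(t)[y]=\int_0^t\Phi^{-1}\Big(D^2f[\Phi y]-\sum_lDg_l\,D^2g_l[\Phi y]\Big)\Phi\,ds+\sum_l\int_0^t\Phi^{-1}D^2g_l[\Phi y]\,\Phi\,dM^l,
\]
and $D^2f[y]$ is the derivative of $Df$ at $(X(s),\mu_s)$ in the direction $y$, and likewise for $g_l$. The process $S$ is regular and does not involve $\psi$. Since $H$ has finite variation,
\[
\int_0^TdS(t)[H(t)]=\int_0^T(S(T)-S(t))\big[\Phi(t)^{-1}g_j(X(t))\big]\psi(t)\,dt .
\]
Written in coordinates, $\dot\Lambda=\dot\Phi(T)^\top\nabla\Psi+\Phi(T)^\top D^2\Psi\,\dot X(T)$ therefore has the form $\sum_r\Lambda_r\int_0^Tc_r\psi\,dt$, with $\Lambda_r$ and $c_r$ as stated and independent of $\psi$.

Take $\psi=\one_{(s,t]}$ and a bounded $\cH_s$-measurable vector $\chi$. The shift does not affect $\chi$, so differentiation of the Cameron--Martin formula gives
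\[
\EE\big[\la\Lambda,\chi\ra(M^j(t)-M^j(s))\big]=\EE\la\dot\Lambda,\chi\ra .
\]
This is the assertion for $\eta=\chi\psi$. Both sides of the assertion are linear and continuous in $\eta\in L^2(dt\times d\PP)$, so it holds in general.
\eop

The next lemma expands the performance functional uniformly over all controls.

\begin{lemma}\label{expand}
For every relaxed control,
\[
J(\de,\mu)=J(0,\mu)+\sd\;\cD(Y,R^\de,\mu\otimes\zeta)+O(\de).
\]
\end{lemma}

Proof: Since $X^\de(t-\de)-X^\de(t)=O(\sd)$, Gronwall's inequality gives $X^\de-X=O(\sd)$. Hence $G_i(X^\de(s),X^\de(s-\de))=g_i(X(\ut))+O(\sd)$ for $s\in[\ut,t]$. The drift and the initial path contribute $O(\de)$ to an increment of length $\de$. Therefore
\[
X^\de(t-\de)-X^\de(t)=\sd\sum_ig_i(X(t))\zeta^i(t)+O(\de).
\]
Expanding $F$ and $G_j$ about $(X(t),X(t))$, we find
\[
X^\de-X=\sd\;\cL\Big(\sum_iA_i+\sum_{i,j}A_{ij}\Big)+O(\de),
\]
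where $i,j$ run from $1$ to $d+d'$ and
\[
A_i=\int_0^\cdot\alpha_i(X,\mu_s)\zeta^i\,ds,\qquad A_{ij}=\int_0^\cdot\beta_{ij}(X)\zeta^i\,dM^j .
\]
Now expand $\Psi$. The terms whose indices are all at most $d$ give $\sd\,\cD(Y,R^\de,\mu\otimes\zeta)$. It remains to show that each other term $A$ satisfies $\EE\la\nabla\Psi(X(T)),\cL A(T)\ra=O(\sd)$.

Let $i>d$. The variable $\alpha_i(X(\us),\mu_s)\zeta^i(s)$ is centered given $\cH_{s-\de}$, and it differs from the integrand of $A_i$ by $O(\sd)$. Lemma \ref{avg} gives $A_i=O(\sd)$.

Let $\max(i,j)>d$ and put $c=\Phi^{-1}\beta_{ij}(X)$, a regular process. By (\ref{voc}), and by (\ref{avg2}) applied to the bracket term,
\begin{equation}\label{red}
\EE\la\nabla\Psi(X(T)),\cL A_{ij}(T)\ra=\EE\Big\la\Lambda,\int_0^Tc\,\zeta^i\,dM^j\Big\ra+O(\sd).
\end{equation}
If $j>d$, Lemma \ref{ibp} turns the expectation on the right into $\sum_r\EE\la\Lambda_r,\int_0^Tc_rc\,\zeta^idt\ra$. This is $O(\sd)$ by (\ref{avg2}).

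Suppose finally that $j\le d<i$. By regularity,
\[
c(t)\zeta^i(t)=-\de^{-1/2}\int_{\ut}^tc\,dM^i+O(\sd).
\]
Interchanging the order of integration, we obtain
\[
\int_0^Tc\,\zeta^i\,dY^j=\int_0^Tc\,\bar\zeta\,dM^i+O(\sd),\qquad\bar\zeta(s)=\frac{Y^j(s)-Y^j((s+\de)\wedge T)}{\sd}.
\]
The integral on the right is an It\^o integral for $(\cH_t)$. The interchange holds for Riemann sums of the $dY^j$ integral, because the increments of $Y$ are $\cH_0$-measurable, and it passes to the limit in $L^2$. By Lemma \ref{ibp}, the right side of (\ref{red}) equals $\sum_r\EE\la\Lambda_r,\int_0^Tc_rc\,\bar\zeta\,ds\ra+O(\sd)$. The integrand at time $s$ is centered given $\cF_s$. Lemma \ref{avg} with $\cK_s=\cF_{(s+\de)\wedge T}$ completes the proof.
\eop

\begin{lemma}\label{limit}
Let $\de_k\downarrow0$ and let $\mu^k$ be relaxed controls. The laws of the corresponding inputs $(Y,R^{\de_k},\mu^k\otimes\zeta)$ are tight on $\cX$, and every limit point is the law of a Gaussian input.
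\end{lemma}

Proof: Tightness follows from Kolmogorov's criterion and the bound on the second moment of $y$. Let $(Y,R,m)$ have a limit law. Let $\cG_t$ be generated by the restrictions of $Y$, $R$ and $m$ to $[0,t]$. By (\ref{avg2}),
\begin{align*}
[R^{\de,ij},Y^l]&=\one_{j=l}\int_0^\cdot\zeta^i\,ds=O(\sd),\\
[R^{\de,ij},R^{\de,i'j'}](t)&=\one_{j=j'}\int_0^t\zeta^i\zeta^{i'}ds=\one_{i=i',\,j=j'}\,t+O(\sd).
\end{align*}
Test the martingale identities against bounded continuous functions of the restrictions, and use uniform integrability. It follows that $(Y,R)$ is a $\cG_t$-martingale with the brackets of a standard Brownian motion, so L\'evy's theorem applies.

For bounded continuous $\psi$, Lemma \ref{avg} gives $\int_0^t\psi(\zeta)\,ds\to t\int\psi\,d\gamma$ in $L^2$. So the $(t,y)$-marginal of $m$ is $T^{-1}dt\,\gamma(dy)$. Differentiating $m$ in $t$ from the left yields a progressive kernel $m_t$. After a change on a null set, its second marginal is always $\gamma$.
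\eop

\begin{lemma}\label{ident}
For an extended control $(Y,R,\mu)$, the maximum of $\cD(Y,R,m)$ over the progressive kernels $m$ with marginals $\mu_t$ and $\gamma$ is $I_1+I_2$.
\end{lemma}

Proof: Here $[R,M]=0$, so the bracket term in (\ref{voc}) vanishes. Conditioning on $\cF_t$ and then on $\cG_t$ gives
\[
\cD(Y,R,m)=\EE\int_0^T\!\!\int\la a(t,u),y\ra\,m_t(du,dy)\,dt+I_2\le I_1+I_2 .
\]
The measures on $U\times\RR^d$ with second marginal $\gamma$ form a compact set. On this set the first marginal is continuous, and $\int\la a(u),y\ra\,dm$ is continuous in $(a,m)$. By the measurable maximum theorem, a maximizer in the definition of $\cC(a,\nu)$ can be chosen as a Borel function of $(a,\nu)$. Evaluating it at $(a(t,\cdot),\mu_t)$ gives equality.
\eop

These lemmas suffice for the upper bound. For the lower bound we need three ways of modifying an optimal control at small cost. The first is to retard it. Fix $u_0\in U$, let $\hat\mu_t$ be the Dirac mass at $u_0$ for $t<\de$, and let $\hat\mu_t=\mu_{t-\de}$ for $t\ge\de$.

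\begin{lemma}\label{shift}
For every relaxed control, $J(0,\hat\mu)=J(0,\mu)+O(\de)$.
\end{lemma}

Proof: Let $X$ and $\hat X$ be the undelayed states for $\mu$ and $\hat\mu$. By Gronwall's inequality, $\hat X-X=O(\de)$ will follow once we show that
\[
A(t):=\int_0^t\big(f(X(s),\hat\mu_s)-f(X(s),\mu_s)\big)ds=O(\de).
\]
After a change of variable in the second term,
\[
A(t)=\int_\de^{t\vee\de}\big(f(X(s),\mu_{s-\de})-f(X(s-\de),\mu_{s-\de})\big)ds+O(\de).
\]
The integrand equals
\[
-\sd\sum_iDf(X(s-\de),\mu_{s-\de})\,g_i(X(s-\de))\,\zeta^i(s)+O(\de).
\]
Its leading term is centered given $\cF_{s-\de}$, so Lemma \ref{avg} applies.
\eop

The second modification is rapid switching among the actions that an optimal control already uses.

\begin{lemma}\label{switch}
Let $\mu$ be optimal and let $L\ge1$. Let $\mu'$ be a relaxed control on the same space, with the same $Y$, such that $\mu'_t\le L\hat\mu_t$ for all $t$ and $\EE[\mu'_t|\cG_{t-\de}]=\hat\mu_t$ for $t\ge\de$. Then
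\[
J(0,\mu')\ge V(0)-KL\de .
\]
\end{lemma}

Proof: Put $\rho=\mu'-\hat\mu$. For $-1/L\le\lambda\le1$, the process $\hat\mu+\lambda\rho$ is a relaxed control. Write its undelayed state as $\hat X+\Delta$, and let $\hat\cL$ be the operator $\cL$ for $\hat\mu$.

Since $B$ is independent of $\cG_T$, we have $\EE[\rho_s|\cF_{s-\de}]=0$. Freezing $\hat X$ at $\us$ and using Lemma \ref{avg}, we get
\[
A:=\int_0^\cdot f(\hat X,\rho_s)\,ds=O(\sd).
\]
Gronwall's inequality gives $\Delta=O(\sd)$. The drift of $\Delta$ is $O(1)$ and its diffusion coefficients are $O(\sd)$, so $\Delta(s)-\Delta(\us)=O(\de)$. Consequently, by Lemma \ref{avg} again,
\[
\int_0^\cdot Df(\hat X,\rho_s)\Delta\,ds=\int_0^\cdot Df(\hat X(\us),\rho_s)\Delta(\us)\,ds+O(\de)=O(\de).
\]
Taylor's formula now yields $\Delta=\lambda\hat\cL A+O(\de)$. Together with Lemma \ref{shift}, this gives
\[
J(0,\hat\mu+\lambda\rho)=V(0)+\lambda c+O(\de),\qquad c=\EE\la\nabla\Psi(\hat X(T)),\hat\cL A(T)\ra .
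\]
The left side is at most $V(0)$, by Lemma \ref{cont}(b). The choice $\lambda=-1/L$ shows that $c\ge-KL\de$, and the choice $\lambda=1$ then proves the lemma.
\eop

The third modification concerns $R$. An optimal extended control may depend on $R$, whereas the delayed system is perturbed by $R^\de$. One cannot simply substitute $R^\de$ for $R$, because $R^\de$ is a function of $Y$ and optimality could be lost. We shall instead change the probability measure so that $R$ follows $R^\de$ with a short lag.

Let $t_k=kT/N$, and write $\Delta_kr=r(t_k)-r(t_{k-1})$ for a path $r$. Let $(E_l)$ be a finite partition of $\RR^{d\times d}$ into boxes, possibly unbounded, with $\pi_l=\PP(R(t_1)\in E_l)>0$. For two paths $r'$ and $r$ define
\begin{equation}\label{density}
\Gamma(r',r)=\prod_{k=1}^{N-1}\sum_l\pi_l^{-1}\,\one_{E_l}(\Delta_kr')\,\one_{E_l}(\Delta_{k+1}r).
\end{equation}

\begin{lemma}\label{tilt}
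Let $(Y,R,\mu)$ be an optimal extended control. Then $d\PP^\de=\Gamma(R^\de,R)\,d\PP$ defines a probability measure under which $(Y,\mu)$ is again an optimal relaxed control.
\end{lemma}

Proof: Write $\Gamma=\Gamma(R^\de,R)$ and $\Gamma_t=\EE[\Gamma|\cG_t\vee\sigma(Y)]$. The process $R$ is a Brownian motion for the filtration $\cG_t\vee\sigma(Y)$, and $R^\de$ is a function of $Y$. So the $k$-th factor in (\ref{density}) has conditional mean one at time $t_k$. It follows that $\Gamma_t=1$ for $t\le t_1$. For $t\in[t_k,t_{k+1}]$ with $k\ge1$, $\Gamma_t$ is the product of the first $k-1$ factors and
\[
\sum_l\pi_l^{-1}\one_{E_l}(\Delta_kR^\de)\,\PP(\Delta_{k+1}R\in E_l\,|\,\cG_t).
\]
Thus $\EE\Gamma=1$ and $\Gamma_t$ is $\cG_t$-measurable. If $\chi$ is bounded and $\cG_t$-measurable, and $\psi$ is a bounded function of the increments of $Y$ after $t$, then
\[
\EE[\Gamma\chi\psi]=\EE[\Gamma_t\chi\psi]=\EE[\Gamma\chi]\,\EE\psi .
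\]
Hence $Y$ is a $\cG_t$-Brownian motion under $\PP^\de$. Since $\Gamma$ is $\cG_T$-measurable, $B$ remains an independent Brownian motion.

Let $c\ge1$ be a constant bound for $\Gamma$. The last identity is linear in the density and holds for the density $1$. So the same conclusions hold for $d\PP'=\frac{2c-\Gamma}{2c-1}\,d\PP$. Moreover
\[
\PP=\frac1{2c}\,\PP^\de+\Big(1-\frac1{2c}\Big)\PP'.
\]
By absolute continuity, the same process $X$ solves the state equation under all three measures. Therefore $V(0)$ is a convex combination, with positive weights, of the payoffs under $\PP^\de$ and $\PP'$. Neither exceeds $V(0)$, by Lemma \ref{cont}(b), so both equal $V(0)$.
\eop

We are ready to prove the main result.

{\em Proof of Theorem \ref{main}:}

{\it Step 1: the upper bound.} Choose $\de_k\downarrow0$ along which $(V(\de)-V(0))/\sd$ tends to its upper limit, and $v_k\in\cU_{ad}$ with $J(\de_k,v_k)\ge V(\de_k)-\de_k$. By Lemma \ref{expand}, $|J(\de,v)-J(0,v)|\le K\sd$ for all $v$. Hence $J(0,v_k)\to V(0)$. The same lemma and the inequality $J(0,v_k)\le V(0)$ give
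\[
\frac{V(\de_k)-V(0)}{\sqrt{\de_k}}\le\cD(Y,R^{\de_k},v_k\otimes\zeta)+K\sqrt{\de_k}.
\]
By Lemma \ref{limit}, a subsequence of these inputs converges in law to a Gaussian input. Its control is optimal by Lemma \ref{cont}(a). By that lemma and Lemma \ref{ident}, we have found an optimal extended control with
\begin{equation}\label{upper}
\limsup_{\de\downarrow0}\frac{V(\de)-V(0)}{\sd}\le I_1+I_2 .
\end{equation}

In Steps 2 to 4 we show that every Gaussian input $(Y,R,m)$ with optimal $\mu$ satisfies
\begin{equation}\label{lower}
\liminf_{\de\downarrow0}\frac{V(\de)-V(0)}{\sd}\ge\cD(Y,R,m).
\end{equation}

{\it Step 2: the switching control.} Let $(C_l)$ be a finite partition of $\RR^d$ into boxes of positive measure, and put $\nu^l_t=m_t(\cdot\times C_l)/\gamma(C_l)$. The kernel
\begin{equation}\label{cells}
\sum_l\nu_t^l(du)\,\one_{C_l}(y)\gamma(dy)
\end{equation}
has the same marginals as $m_t$. It arises from $m_t$ by resampling $y$ within its box, so it tends to $m_t$ in the Wasserstein distance, uniformly, as the partition becomes fine. By Lemma \ref{cont}(a), we may assume that $m_t$ equals (\ref{cells}). Define
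\[
\mu_t^\de=\sum_l\one_{C_l}(\zeta(t))\,\nu^l_{t-\de}\quad(t\ge\de),\qquad\mu^\de_t=\hat\mu_t\quad(t<\de),
\]
and $m^\de=\mu^\de\otimes\zeta$. Put $L=1/\min_l\gamma(C_l)$. Under any measure for which $Y$ is a $\cG_t$-Brownian motion,
\begin{equation}\label{cond}
\mu_t^\de\le L\hat\mu_t,\qquad\EE[m^\de_t|\cG_{t-\de}]=m_{t-\de}\quad(t\ge\de).
\end{equation}
Test $m^\de$ against a bounded continuous function of $(t,u,y)$. By (\ref{cond}) and Lemma \ref{avg}, replacing $m^\de_t$ by $m_{t-\de}$ causes an error that tends to zero in $L^2(\PP)$. The translated measure converges weakly to $m$. Since the second moments of $y$ are bounded in mean, $m^\de\to m$ in $\PP$-probability for the Wasserstein distance.

{\it Step 3: the limit under $\PP^\de$.} Fix $N$ and $(E_l)$. Let $R'$ be a matrix Brownian motion on an additional independent factor. By Lemma \ref{limit}, $(Y,R^\de)$ converges in law to $(Y,R')$. For a bounded $\cG_T$-measurable $\chi$ and a bounded continuous $\psi$, it follows that
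\[
\EE[\chi\,\psi(R^\de)]=\EE\big[\EE[\chi|Y]\,\psi(R^\de)\big]\to\EE\chi\;\EE\psi(R'),
\]
as one sees by approximating $\EE[\chi|Y]$ in $L^1$ by bounded continuous functions of $Y$. With Step 2, this shows that $(Y,R,m^\de,R^\de)$ converges in law under $\PP$ to $(Y,R,m,R')$. The function $\Gamma$ is bounded and almost surely continuous at $(R',R)$. Hence the law of $(Y,R^\de,m^\de)$ under $\PP^\de$ converges to the law $Q$ of $(Y,R',m)$ under the measure $\PP^*$ with density $\Gamma(R',R)$.

The integral of $\Gamma$ against Wiener measure in either of its arguments is one. So under $\PP^*$ the triple $(Y,R,m)$ keeps its original law, and $R'$ has the Wiener law. Moreover, $\Delta_kR'$ and $\Delta_{k+1}R$ lie in the same box for $1\le k<N$. If $\omega(r)$ denotes the modulus of continuity of $r$ at scale $T/N$, then
\[
\sup_t|R'(t)-R(t)|\le\omega(R')+2\omega(R)+\sum_{k=1}^{N-1}|\Delta_kR'-\Delta_{k+1}R| .
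\]
The first two terms are small in $\PP^*$-probability when $N$ is large, whatever the partition. For fixed $N$, the sum is small when the boxes meeting a large cube have small diameter. Thus $Q$ can be placed in any prescribed neighbourhood of the law of $(Y,R,m)$.

{\it Step 4: the lower bound.} Let $\varepsilon>0$. By Lemma \ref{cont}(a), the law of $(Y,R,m)$ has an open neighbourhood such that every input whose law lies in it has $\cD>\cD(Y,R,m)-\varepsilon$. Choose $N$ and $(E_l)$ so that $Q$ lies in this neighbourhood. For small $\de$, so does the law under $\PP^\de$ of $(Y,R^\de,m^\de)$, which is an input under that measure.

By Lemma \ref{tilt}, $\mu$ is optimal under $\PP^\de$. By (\ref{cond}), Lemma \ref{switch} applies there with $\mu'=\mu^\de$. Computing payoffs under $\PP^\de$ and using Lemmas \ref{cont}(b) and \ref{expand}, we obtain
\begin{align*}
V(\de)\ge J(\de,\mu^\de)&\ge J(0,\mu^\de)+\sd\,\big(\cD(Y,R,m)-\varepsilon\big)-K\de\\
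&\ge V(0)+\sd\,\big(\cD(Y,R,m)-\varepsilon\big)-KL\de .
\end{align*}
This proves (\ref{lower}).

{\it Step 5: conclusion.} By (\ref{lower}) and Lemma \ref{ident}, the lower limit is at least $\kappa$. Comparison with (\ref{upper}) proves (\ref{law}) and shows that the control of Step 1 attains $\kappa$. Since $\cD$ is bounded, $\kappa$ is finite. Finally, take an optimal relaxed control and extend it by a Brownian motion $R$ independent of everything else. Then $I_2=0$ and $I_1\ge0$, so $\kappa\ge0$.
\eop

\section{Sufficient conditions for first-order estimates}

By Theorem \ref{main}, a small delay costs at most $o(\sd)$. We now give conditions on the coefficients under which it costs at most $K\de$. We also show that a square-root singularity of $V$ can occur only at the origin.

\begin{theorem}\label{first}
Assume Hypothesis \ref{HP}.

(i) Suppose that $\beta_{ij}=0$ for $i,j\le d$, as is the case when $\theta$ does not depend on $x'$. For $v\in\cU_{ad}$, let $\hat v(t)=v(t-\de)$ for $t\ge\de$ and $\hat v(t)=u_0$ for $t<\de$. Then
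\[
|J(\de,\hat v)-J(0,v)|\le K\de,\qquad\mbox{and hence}\qquad V(\de)\ge V(0)-K\de .
\]

(ii) Suppose in addition that $\alpha_i$ does not depend on $u$ for $i\le d$. Then, for all $v\in\cU_{ad}$,
\[
|J(\de,v)-J(0,v)|\le K\de,\qquad\mbox{and hence}\qquad|V(\de)-V(0)|\le K\de .
\]
By (\ref{ab}), both conditions hold when $\theta=0$.

(iii) Without either condition, $|V(\de')-V(\de)|\le K|\log(\de'/\de)|$ for $\de,\de'\in(0,1]$.
\end{theorem}

Proof: (i) Let $\hat X$ be the undelayed state for $\hat v$. The process $A$ in the definition of $\cD(Y,R^\de,\hat v\otimes\zeta)$ reduces to $\sum_{i\le d}\int_0^\cdot\alpha_i(\hat X,\hat v)\zeta^i\,ds$. The variable $\alpha_i(\hat X(\us),\hat v(s))\zeta^i(s)$ is centered given $\cF_{s-\de}$. Lemma \ref{avg} gives $A=O(\sd)$, and so $\cD=O(\sd)$. Now apply Lemmas \ref{expand} and \ref{shift}.

(ii) Here $\alpha_i(X)$ is regular. By (\ref{avg2}), $\cD(Y,R^\de,v\otimes\zeta)=O(\sd)$ for every $v$, and Lemma \ref{expand} applies.

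(iii) By subdividing, it suffices to prove $|V(\lambda\de)-V(\de)|\le K(\lambda-1)$ when $1\le\lambda\le2$ and $\lambda\de\le1$. The process $X^{\lambda\de}(\lambda s)$, $s\le T/\lambda$, solves an equation with delay $\de$. It is driven by the Brownian motion $M(\lambda s)/\sqrt\lambda$ and the control $v(\lambda s)$. Its coefficients are $\lambda F$ and $\sqrt\lambda\,G_j$, and its initial path is $\xi(\lambda s)$. By Gronwall's inequality, it lies within $K_p(\lambda-1)$ in $L^p$ of the solution with the same noise and control and with data $F,G_j,\xi$.

The rescaling is a bijection between admissible controls on $[0,T]$ and on $[0,T/\lambda]$. So $V(\lambda\de)$ is within $K(\lambda-1)$ of the value for delay $\de$ and horizon $T/\lambda$. By It\^o's formula, $t\mapsto\EE\Psi(X^\de(t))$ is Lipschitz, uniformly in the control and the delay. Restoring the horizon $T$ therefore changes the value by at most $K(\lambda-1)$.
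\eop

\begin{remark}\rm
We do not know whether $V(\de)\ge V(0)-K\de$ holds without the condition in (i). Our proofs also do not cover jumps or controlled diffusion coefficients. The simulation in \cite{ZLX} has a controlled diffusion and delays between $0.38$ and $0.48$, so it is not in conflict with Theorem \ref{main}. The examples below show that the decrease observed there is not a general feature of the model.
\end{remark}

\section{Two examples}

Each of the following examples isolates one of the two terms in $\kappa$. In both, $d=d'=1$, $U=[-1,1]$, $\xi=0$ and $\varphi=0$.

\subsection{Example 1}

Let $\sigma,\theta\in\RR$ and $\bar u\in(-1,1)$ be constants, and let $h$ be any function allowed by Hypothesis \ref{HP}. Consider
\begin{gather*}
dx_1(t)=\sigma\,dB(t)+\theta\,dW^v(t),\qquad dx_2(t)=(v(t)-\bar u)\,dt,\\
J(\de,v)=\bar\EE\int_0^T\Big(\cos x_2(t)+v(t)\big(x_1(t-\de)-x_1(t)\big)\Big)dt .
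\end{gather*}
Without delay, $V(0)=T$, and a control is optimal exactly when $x_2\equiv0$. So the only optimal admissible control is $v\equiv\bar u$, and the optimal relaxed controls are those with $\int u\,\mu_t(du)=\bar u$ almost everywhere.

Here $\beta_{11}=0$, so $I_2=0$. The $w$-component of $q(t)$ is $Z(t)$, and therefore
\[
a(t,u)=\theta u\,\EE[Z(t)|\cG_t].
\]
Define $c$ by $\gamma((c,\infty))=(1+\bar u)/2$. If $y$ has law $\gamma$ and $u\in[-1,1]$ has mean $\bar u$, then
\[
\EE[uy]\le\EE|y-c|+c\bar u=\sqrt{2/\pi}\,e^{-c^2/2},
\]
with equality for $u=\mathrm{sign}(y-c)$. Since $\EE Z(t)=1$ and $\gamma$ is symmetric, Theorem \ref{main} gives
\[
V(\de)=T+|\theta|\,T\sqrt{2/\pi}\;e^{-c^2/2}\,\sd+o(\sd).
\]
The coefficient is proportional to the observed part $|\theta|$ of the state noise, and does not involve $\sigma$ or $h$. On the other hand, $J(\de,\bar u)=T$ for every $\de$. So for $\theta\ne0$, evaluating the delay at the unique optimal admissible control misses the leading term entirely.

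\subsection{Example 2}

Let $h=0$, so that $W^v=Y$, and consider
\begin{gather*}
dx_1(t)=dY(t),\qquad dx_2(t)=\big(x_1(t-\de)-x_1(t)\big)dY(t),\\
J(\de,v)=\EE\int_0^Tv(t)x_2(t)\,dt .
\end{gather*}
Without delay $x_2\equiv0$, so $V(0)=0$ and every control is optimal. Now $a=0$, whence $I_1=0$, while $\beta_{11}$ is the unit vector in the direction of $x_2$. Integration by parts gives
\[
I_2=\EE\int_0^TR(t)\int_Uu\,\mu_t(du)\,dt .
\]
This is largest for the control $\mathrm{sign}\,R(t)$, and so
\[
\kappa=\int_0^T\EE|R(t)|\,dt=\frac23\sqrt{\frac2\pi}\;T^{3/2}.
\]
The result can be checked directly: $x_2=\sd\,R^\de$, so that $V(\de)=\sd\int_0^T\EE|R^\de(t)|\,dt$. Thus the additional Brownian motion cannot be left out of the formula for $\kappa$.

\begin{remark}\rm
The error terms in our theorems cannot be improved by any power of $\de$. Let $x_0(t)=t$ for $t\ge-1$, and take $h=0$, $\varphi=0$. With $x_0$ as the only state, the reward $\ell=x_0'-x_0$ gives $V(\de)=-T\de$. So the order $\de$ in Theorem \ref{first}(i) and (ii) is attained.

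Next add the state $x_1=Y$, equal to zero at negative times, and take $U=[-1,1]$ and $\ell=v\,(\chi(x_0)+x_1'-x_1)$. Here $\chi(t)=e^{-1/t}$ for $t>0$, and $\chi(t)=0$ otherwise. The only optimal relaxed control is $v\equiv1$, so $\kappa=0$ by Remark \ref{zero}. However, $\chi(t)\le\sd$ for $t\le2/\log(1/\de)$. Hence there is $c>0$ such that, for small $\de$,
\[
V(\de)-V(0)=2\int_0^T\EE\big(\chi(t)+\sd\,\zeta(t)\big)^-dt\ge\frac{c\,\sd}{\log(1/\de)} .
\]
\end{remark}

\end{document}
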